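# ON THE STABILITY OF CONVEX FEASIBLE SETS IN BANACH SPACES UNDER EPIGRAPHICAL PERTURBATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study systems formed by arbitrarily many lower semicontinuous convex inequalities and a closed convex constraint set in a Banach space. A prescribed family of constraints, called mobile, is perturbed in the Attouch–Wets sense, and the others uniformly on bounded sets. Perturbations preserve convexity and are small uniformly in the index. We prove that, in spaces with Corson's property (C), which include all separable and all reflexive spaces, the feasible set mapping is lower semicontinuous at a consistent system if and only if three conditions hold: only finitely many mobile constraints have a domain with empty interior, these domains satisfy a qualification condition of Robinson type, and there is a strong Slater point around which the remaining mobile constraints are uniformly negative. When infinitely many constraints are mobile, this characterization fails in every Banach space without property (C). When none is mobile, it reduces to the strong Slater characterization of Dinh, Goberna and López. We also determine the spaces in which the regularity constants of the system bound the number of exceptional constraints.

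**Key words.** feasible set, stability, infinite convex optimization, Slater condition, Attouch–Wets convergence, Corson's property (C)

**AMS subject classification.** 90C31, 90C34, 90C48, 49J53, 46B26

## 1. Introduction.

Consider the optimization problem

$$
\text{(P)}\qquad \inf\ f(x)\quad\text{s.t.}\quad f_t(x)\le 0\ \ \forall t\in T;\quad x\in C,
$$

where $X$ is a real Banach space, $T$ is an arbitrary index set, the functions $f_t:X\to\mathbb R\cup\{+\infty\}$ are convex and lower semicontinuous (lsc), and $C\subset X$ is nonempty, closed and convex. We write $\sigma=\{f_t,\,t\in T;\,C\}$ for the constraint system, $F=\mathcal F(\sigma)$ for its solution set, and $g=\sup_{t\in T}f_t$ for its marginal function.

Dinh, Goberna and López [9, Theorem 5.1] proved that $\mathcal F$ is lsc at a consistent convex system if and only if the strong Slater condition holds, that is, $g(\bar x)<0$ for some $\bar x\in C$. They also gave several other equivalent conditions. Their metric describes uniform convergence on balls of the constraint functions and of the indicator function of $C$. Consequently, a small perturbation leaves $C$ and the domains of all the $f_t$ unchanged inside a large ball. For instance, the translates of a bounded constraint set do not converge to it as the translation vector tends to zero.

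To account for errors in the position and shape of the constraints, one has to compare epigraphs. The strong Slater condition is then no longer sufficient.

**Example 1.1.** Let $X=C=\mathbb R$, $T=\{\pm1,\pm2,\dots\}$ and $f_t(x)=tx-1$. Then $g(0)=-1$. However, for every $\epsilon>0$, the system $\{f_t(x+\epsilon\operatorname{sign}t)\le0,\ t\in T\}$ is inconsistent, although each graph has been moved only by $\epsilon$.

We fix a family $M$ of *mobile* constraints, which may include the constraint set. They are perturbed in the Attouch–Wets sense, and the others as in [9]. A mobile constraint is *thin* if its domain has empty interior. Our main result, Theorem 6.1, compares the lower semicontinuity of $\mathcal F$ at a consistent system with the conjunction of the following conditions:

- there are only finitely many thin constraints;
- their domains satisfy a qualification condition of Robinson type;
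- the other mobile constraints are uniformly negative on a ball centered at a strong Slater point.

These conditions are always sufficient, and they are necessary if $M$ is finite. **If $M$ is infinite, they are necessary for all convex systems exactly when $X$ has Corson's property (C).**

The choice $M=\emptyset$ gives back the strong Slater characterization of [9] for convex systems in Banach spaces. That paper also treats locally convex spaces and a class of nonconvex systems. We do not, because our theorem fails without completeness, and for nonconvex perturbations, already with two mobile constraints (Examples 6.5 and 6.6).

The nearest earlier result is [9, Theorem 5.1], which extends the semi-infinite theory of [10] and [16]. Later work has been mainly quantitative. Cánovas, López, Mordukhovich and Parra [6] compute Lipschitz moduli under right-hand side perturbations. Ioffe [12] adds a linear equation and linear perturbations, and studies the distance to infeasibility. Beer, Cánovas, López and Parra [4] work in $\mathbb R^n$, with Hausdorff perturbations of the coefficients of a linear system and uniform perturbations of a finite-valued convex function. None of these models allows general epigraphical perturbations of infinitely many constraints.

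For finitely many convex sets or functions, qualification conditions are known to make intersections and sums continuous for variational convergences; see [19], [2], [5] and, for two-set feasibility problems, [8]. Kruger and López [15] study the regularity of infinite collections of sets through their finite subcollections, and obtain dual criteria. Matoušková and Stegall [18] and Matoušková [17] relate reflexivity to the possibility of translating compact or finite sets into a convex set with empty interior.

Section 2 collects definitions and quoted results, and §3 introduces the metric. In §4 we show that consistency under small translations persists under general perturbations. Section 5 contains two geometric theorems on property (C). The main theorem is proved in §6. In §7 we count the thin constraints, in $\mathbb R^n$ and in general Banach spaces.

The main novelty is the necessity of the three conditions for infinitely many mobile constraints, together with the exact class of spaces in which it holds. The arguments of §4 are adaptations of classical ones from the open mapping theorem and from Robinson [22]. The ideas from topology and Banach space theory used in §5 and §7 are credited where they appear.

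## 2. Preliminaries.

The closed unit balls of $X$ and $X^*$ are $B$ and $B^*$. Products of normed spaces carry the maximum norm. Topological notions in $X^*$ and $X^*\times\mathbb R$ refer to the weak\* topology unless stated otherwise. We write $\delta_A$ for the indicator function of a set $A$, and $\operatorname{dom}h$, $\operatorname{epi}h$, $h^*$ for the domain, epigraph and conjugate of a function $h$. We agree that $\operatorname{dist}(x,\emptyset)=\inf\emptyset=+\infty$. Recall that an lsc convex function on a Banach space is continuous on the interior of its domain. The first uncountable ordinal is $\omega_1$.

**Theorem 2.1** (Robinson [22], Ursescu [26]). *Let $G:Y\rightrightarrows Z$ be a mapping with closed convex graph between Banach spaces. If $0\in G(y_0)$ and $0\in\operatorname{int}G(Y)$, then $0\in\operatorname{int}G(V)$ for every neighborhood $V$ of $y_0$.*

The space $X$ has *property (C)* of Corson [7] if every family of closed convex subsets of $X$ with empty intersection has a countable subfamily with empty intersection. Every weakly Lindelöf space has this property, and hence so does every separable or reflexive space. The spaces $\ell_\infty$ and $C[0,1]^*$ do not have it.

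**Theorem 2.2** (Pol [21, Theorem 3.4]). *$X$ has property (C) if and only if, for each $E\subset B^*$, every point of $\operatorname{cl}E$ lies in the closed convex hull of a countable subset of $E$.*

**Theorem 2.3.** (a) (Talagrand [24]) *If $B^*$ can be mapped continuously onto $[0,1]^{\omega_1}$, then $X$ contains an isomorphic copy of $\ell_1(\omega_1)$.*

(b) (Shapirovskii [23]; see also [13]) *Let $Y$ be a nonempty closed subset of a compact Hausdorff space which cannot be mapped continuously onto $[0,1]^{\omega_1}$. Then there are $y\in Y$ and nonempty relatively open sets $V_n\subset Y$, $n\in\mathbb N$, such that every neighborhood of $y$ contains some $V_n$.*

Theorems 2.2 and 2.3 are needed only to prove that property (C) cannot be weakened.

We treat the constraint set as one more inequality. Assuming $0\notin T$, put

$$
T_0:=T\cup\{0\},\qquad f_0:=\delta_C-1,
$$

so that $F=\{x:f_t(x)\le0\ \forall t\in T_0\}$. The functions of a system $\sigma_i$ are denoted by $f_t^i$, $t\in T_0$.

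A set $M\subset T_0$ of mobile indices is fixed throughout. Let $U$ be the Banach space of bounded families $u=(u_t)_{t\in T_0}$ in $X$ such that $u_t=0$ for $t\notin M$, with the norm $\|u\|=\sup_t\|u_t\|$.

Adapting [25] and [9], we call $\sigma$ *Tuy regular* if there is $r\in\,]0,1]$ such that the system

$$
f_t(x+u_t)\le-r,\qquad t\in T_0,\tag{2.1}
$$

has a solution for every $u\in U$ with $\|u\|\le r$. If a solution can always be found in $RB$, where $R>0$, we call $\sigma$ *$(r,R)$-regular*.

The set of thin indices and the domain of the nonmobile part of $\sigma$ are

$$
S:=\{t\in M:\operatorname{int}\operatorname{dom}f_t=\emptyset\},\qquad
D:=\Big\{x\in X:\sup_{t\in T_0\setminus M}f_t(x)<+\infty\Big\},
$$

with $D=X$ if $M=T_0$. Our qualification condition is the following.

> **(Q)** $S$ is finite, and there is $\eta>0$ such that, for every family $(u_t)_{t\in S}$ in $\eta B$, some $x\in D$ satisfies $x+u_t\in\operatorname{dom}f_t$ for all $t\in S$.

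For a consistent system, (Q) holds automatically if $S=\emptyset$, or if $D=X$ and $|S|=1$. If $D=X$ and $S=\{s,t\}$, it is the familiar condition $0\in\operatorname{int}(\operatorname{dom}f_s-\operatorname{dom}f_t)$.

We call $\bar x$ a *solid Slater point* of $\sigma$, with constant $\rho>0$, if

$$
f_t(\bar x)\le-\rho\quad\forall t\in T_0,\qquad\text{and}\qquad f_t\le-\rho\ \text{ on }\ \bar x+\rho B\quad\forall t\in M\setminus S.
$$

The set of these points is $F_{\rm sol}$. For $M=\emptyset$ they are the strong Slater points.

Finally, the *residual* of $\sigma$ at $x$ is

$$
\operatorname{res}(\sigma,x):=\inf\{\eta>0:\ \exists u\in U,\ \|u\|\le\eta,\ f_t(x+u_t)\le\eta\ \ \forall t\in T_0\}.
$$

For $x\in C$ it is at most $\max\{0,g(x)\}$, with equality if $M=\emptyset$.

## 3. The parameter spaces.

For lsc functions $f,h:X\to\mathbb R\cup\{+\infty\}$, $z\in X\times\mathbb R$ and $k\in\mathbb N$, put $\theta_f(z):=\min\{1,\operatorname{dist}(z,\operatorname{epi}f)\}$ and

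$$
d_k(f,h):=\sup_{\|x\|\le k}|f(x)-h(x)|,\qquad e_k(f,h):=\sup_{\|z\|\le k}|\theta_f(z)-\theta_h(z)|,
$$

where $(+\infty)-(+\infty)=0$. Let

$$
d:=\sum_{k\ge1}2^{-k}\min\{1,d_k\},\qquad e:=\sum_{k\ge1}2^{-k}e_k.
$$

The metric $d$ is that of [9], and $e$ metrizes the Attouch–Wets convergence of epigraphs (see [3]).

Following the notation of [9], let $\Theta_5$ be the set of all convex systems, as described in §1, on $X$ with index set $T$. We equip it with the metric

$$
\mathbf d(\sigma_1,\sigma_2):=\max\Big\{\sup_{t\in M}e(f_t^1,f_t^2),\ \sup_{t\in T_0\setminus M}d(f_t^1,f_t^2)\Big\},
$$

in which an empty supremum is $0$. For $M=\emptyset$ this is the metric of [9].

For $u\in U$ and $\alpha\in\mathbb R$, let

$$
\sigma(u,\alpha):=\{f_t(\cdot+u_t)+\alpha,\ t\in T;\ C-u_0\}.
$$

A parameter space $\Theta\subset\Theta_5$ is *admissible* if it contains all the systems $\sigma(u,\alpha)$ whenever it contains $\sigma$. Examples are $\Theta_5$ itself, the systems with real-valued constraint functions, and those with continuous affine constraint functions. If $0\notin M$, one may also keep $C$ fixed.

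We regard $\mathcal F$ as a mapping $\Theta\rightrightarrows X$, whose domain $\operatorname{dom}\mathcal F$ consists of the consistent systems. It is *lsc at* $\sigma$ if every open set which meets $\mathcal F(\sigma)$ also meets $\mathcal F(\sigma_1)$ for all $\sigma_1\in\Theta$ near $\sigma$.

**Lemma 3.1.** (a) *$e\le2d$. In particular, enlarging $M$ makes the topology of $\Theta_5$ coarser.*

(b) *$\mathbf d(\sigma,\sigma(u,\alpha))\le\max\{\|u\|,|\alpha|\}$.*

(c) *Let $\epsilon\in\,]0,1]$, $\mathbf d(\sigma_1,\sigma_2)<2^{-k}\epsilon$ and $t\in T_0$. If $\|(x,\alpha)\|\le k$ and $f_t^1(x)\le\alpha$, then $f_t^2(x+w_t)\le\alpha+\epsilon$ for some $w_t\in\epsilon B$, with $w_t=0$ if $t\notin M$.*

*Proof.* (a) Suppose $c:=d_{k+1}(f,h)$ is finite, and let $\|z\|\le k$. If $(y,\beta)\in\operatorname{epi}f$ is at distance less than $1$ from $z$, then $\|y\|\le k+1$, so $(y,\beta+c)\in\operatorname{epi}h$. Hence $\theta_h(z)\le\theta_f(z)+c$, an inequality which is trivial if $\theta_f(z)=1$. By symmetry, $e_k\le\min\{1,d_{k+1}\}$, and (a) follows by summation.

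(b) Each mobile epigraph is translated by a vector of norm at most $\max\{\|u\|,|\alpha|\}$. Each other function changes by the constant $\alpha$ or not at all.

(c) If $t\notin M$, then $d_k(f_t^1,f_t^2)<\epsilon$. If $t\in M$, then $e_k(f_t^1,f_t^2)<\epsilon\le1$, so $\operatorname{dist}((x,\alpha),\operatorname{epi}f_t^2)<\epsilon$. ∎

## 4. Tuy regularity.

The three lemmas in this section hold for systems in $\Theta_5$ on any Banach space.

**Lemma 4.1.** *A Tuy regular system is $(r,R)$-regular for some $r$ and $R$.*

*Proof.* Let $r_0$ be a constant of Tuy regularity. Define $G:X\rightrightarrows U$ by

$$
G(x):=\{u\in U:f_t(x+u_t)\le-r_0\ \ \forall t\in T_0\}.
$$

Its graph is closed and convex, and $0\in\operatorname{int}G(X)$. Take $x_0$ with $0\in G(x_0)$. By Theorem 2.1, $G(x_0+B)$ contains a closed ball of some radius $r\in\,]0,r_0]$ centered at $0$. Take $R=\|x_0\|+1$. ∎

**Lemma 4.2.** *Let $\sigma$ be $(r,R)$-regular and let $k\ge R+1$ be an integer. If $\mathbf d(\sigma,\sigma_1)<2^{-k-1}r$, then $\sigma_1$ is $(r/2,R)$-regular.*

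*Proof.* By (2.1) and Lemma 3.1(c), for every $u\in U$ with $\|u\|\le r$ there are $x\in RB$ and $w\in U$ such that

$$
\|w\|\le r/2,\qquad f_t^1(x+u_t+w_t)\le-r/2\quad\forall t\in T_0.\tag{4.1}
$$

Now let $\|u\|\le r/2$ and put $u^1:=2u$. Given $u^n$ with $\|u^n\|\le r$, choose $x^n$ and $w^n$ for it as in (4.1), and put $u^{n+1}:=-2w^n$. Then $\|u^{n+1}\|\le r$, and

$$
\sum_{n\ge1}2^{-n}(u^n+w^n)=\sum_{n\ge1}\big(2^{-n}u^n-2^{-n-1}u^{n+1}\big)=u.
$$

Since $X$ is complete, $x:=\sum_n2^{-n}x^n$ exists and belongs to $RB$. For each $t$, the point

$$
x+u_t=\sum_{n\ge1}2^{-n}(x^n+u_t^n+w_t^n)
$$

lies in the closed convex set $\{f_t^1\le-r/2\}$. ∎

**Lemma 4.3.** *If $\sigma$ is $(r,R)$-regular, then*

$$
\operatorname{dist}(x,F)\le\frac{\|x\|+R}{r}\operatorname{res}(\sigma,x)\qquad\forall x\in X.
$$

*Proof.* Let $\eta>0$ and $u\in U$ satisfy $\|u\|\le\eta$ and $f_t(x+u_t)\le\eta$ for all $t$. Choose $z\in RB$ with $f_t(z-\frac r\eta u_t)\le-r$ for all $t$. For each $t$,

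$$
y:=\frac{rx+\eta z}{r+\eta}=\frac r{r+\eta}(x+u_t)+\frac\eta{r+\eta}\Big(z-\frac r\eta u_t\Big),
$$

so $f_t(y)\le0$ by convexity. Thus $y\in F$ and $\|y-x\|\le\frac\eta r(\|x\|+R)$. Take the infimum over $\eta$. ∎

## 5. Common interior points.

In this section, $\alpha,\beta,\gamma$ denote countable ordinals. We use repeatedly that every countable set of such ordinals has a strict upper bound below $\omega_1$.

### 5.1. Spaces with property (C).

The next theorem derives a common ball from consistency under translations. Property (C) is not applied to the family of all translates, because a perturbation may use only one translate of each set. Step 3 of the proof is a convex adaptation of Shapirovskii's construction of free sequences in compact spaces (see [13]).

**Theorem 5.1.** *Let $X$ have property (C) and let $0<\rho<r$. Let $A$ and $A_t$, $t\in M$, be closed convex subsets of $X$, with $A$ bounded. Suppose that, for every family $(u_t)_{t\in M}$ in $rB$, there is $x\in A$ such that $x+u_t\in A_t$ for all $t\in M$. Then there is $x\in A$ such that*

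$$
x+\rho B\subset A_t\quad\text{for all but finitely many }t\in M.
$$

*Proof.* All the sets are nonempty. Assume that the conclusion fails. Fix $R$ with $A\subset RB$, and real numbers $a,b$ with

$$
-r<a<b<-\rho.
$$

Let $\Phi$ be the set of affine functions $\langle v,\cdot\rangle-c$ with $v\in B^*$ and $|c|\le R+r$. It is convex and compact for pointwise convergence, and its elements are $1$-Lipschitz. Let $\Phi_t$ consist of those $\varphi\in\Phi$ whose linear part has norm one and which satisfy $\varphi\le0$ on $A_t$. Put

$$
L:=\{\varphi\in\Phi:\text{ every neighborhood of }\varphi\text{ meets }\Phi_t\text{ for infinitely many }t\},\qquad K:=\operatorname{conv}L.
$$

If $\varphi_n\in\Phi_{t_n}$ and the indices $t_n$ are distinct, then all cluster points of $(\varphi_n)$ belong to $L$.

*Step 1. For any $z_1,\dots,z_m\in A$ there is $\psi\in K$ with $\psi(z_i)>b$ for all $i$.*

Let $x\in A$. By assumption, there are distinct indices $t_n$ and points $y_n\in(x+\rho B)\setminus A_{t_n}$. Separation gives unit functionals $v_n$ such that $\varphi_n:=\langle v_n,\cdot-y_n\rangle\in\Phi_{t_n}$. Clearly $\varphi_n(x)\ge-\rho$. Passing to a cluster point, we obtain

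$$
\forall x\in A\ \ \exists\varphi\in L:\quad\varphi(x)\ge-\rho.\tag{5.1}
$$

In particular, $K\ne\emptyset$.

If the claim of Step 1 were false, the convex set $\{(\psi(z_1),\dots,\psi(z_m)):\psi\in K\}$ would miss $]b,+\infty[^m$. Separation in $\mathbb R^m$ would give $\lambda_i\ge0$ with $\sum_i\lambda_i=1$ and

$$
\psi\Big(\sum_i\lambda_iz_i\Big)=\sum_i\lambda_i\psi(z_i)\le b\qquad\forall\psi\in K.
$$

This contradicts (5.1).

*Step 2. Let $\mathcal H$ be a nonempty countable family of open subsets of $\Phi$, each of which meets $K$. Then there is $x\in A$ such that, for every $H\in\mathcal H$, some $\psi\in H\cap K$ satisfies $\psi(x)\le-r$.*

For each $H\in\mathcal H$, choose a finite convex combination $\sum_j\lambda_{H,j}\varphi_{H,j}\in H$ of elements of $L$. Choose closed neighborhoods $V_{H,j}$ of $\varphi_{H,j}$ in $\Phi$ such that

$$
\sum_j\lambda_{H,j}V_{H,j}\subset H.
$$

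List these countably many neighborhoods in a sequence $(V_n)$ in which each occurs infinitely often. Every $V_n$ meets $\Phi_t$ for infinitely many $t$. We can therefore choose, recursively, distinct indices $t_n$ and functions $\varphi_n\in V_n\cap\Phi_{t_n}$.

Let $v_n$ be the linear part of $\varphi_n$. Choose $u_{t_n}\in rB$ with $\langle v_n,u_{t_n}\rangle>r-1/n$, and put $u_t=0$ for all other $t$. The hypothesis gives $x\in A$ with $x+u_t\in A_t$ for all $t$. Hence

$$
\varphi_n(x)=\varphi_n(x+u_{t_n})-\langle v_n,u_{t_n}\rangle<-r+1/n.
$$

Let $\psi_{H,j}$ be a cluster point of the subsequence of $(\varphi_n)$ for which $V_n=V_{H,j}$. Then $\psi_{H,j}\in V_{H,j}\cap L$ and $\psi_{H,j}(x)\le-r$. The function $\psi:=\sum_j\lambda_{H,j}\psi_{H,j}$ is as required.

*Step 3. A transfinite sequence in $A$.*

For finite, possibly empty, sets $I,J\subset\omega_1$, write $I<J$ if every element of $I$ precedes every element of $J$. We construct points $x_\gamma\in A$, $\gamma<\omega_1$, such that the open set

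$$
H(I,J):=\{\psi\in\Phi:\ \psi(x_\alpha)>b\ \ \forall\alpha\in I,\quad\psi(x_\beta)<a\ \ \forall\beta\in J\}
$$

meets $K$ whenever $I<J$.

Suppose that the points with indices below $\gamma$ have been chosen, and that the requirement holds for all pairs $I<J$ of subsets of $[0,\gamma[$. The corresponding sets $H(I,J)$ form a countable family, which includes $H(\emptyset,\emptyset)=\Phi$. Let $x_\gamma$ be the point given by Step 2 for this family.

Consider a pair $I<J$ with $\max(I\cup J)=\gamma$. If $\gamma\in I$, then $J=\emptyset$ and Step 1 applies. If $\gamma\in J$, there is $\psi\in H(I,J\setminus\{\gamma\})\cap K$ with $\psi(x_\gamma)\le-r<a$. In both cases $H(I,J)$ meets $K$, so the recursion continues.

*Step 4. The contradiction.*

The sets $D_\gamma:=\operatorname{cl}\operatorname{conv}\{x_\beta:\beta\ge\gamma\}$ are closed and convex, and any countably many of them have a common point. By property (C), some $x$ belongs to all of them.

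Since $x\in D_0$ is the limit of a sequence of finite convex combinations, there is $\gamma$ with $x\in\operatorname{cl}\operatorname{conv}\{x_\alpha:\alpha<\gamma\}$. As $x\in D_\gamma$ too, there are finite sets $I<J$ and points

$$
y\in\operatorname{conv}\{x_\alpha:\alpha\in I\},\qquad z\in\operatorname{conv}\{x_\beta:\beta\in J\}
$$

with $\|y-z\|<b-a$. But any $\psi\in H(I,J)$ satisfies $\psi(y)-\psi(z)>b-a$. This is impossible, since $\psi$ is $1$-Lipschitz. ∎

### 5.2. Spaces without property (C).

The proof of the next theorem has two cases. The first adapts the extension argument of Hagler and Johnson [11]. The second adapts the method of Juhász and Szentmiklóssy [14] for producing convergent transfinite sequences.

**Theorem 5.2.** *If $X$ does not have property (C), then there is a closed convex cone $P\subset X$ with empty interior which contains a translate of every bounded countable subset of $X$.*

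*Proof.* We first show that it suffices to find a bounded family $(w_\gamma)_{\gamma<\omega_1}$ in $X^*$ and points $(x_\alpha)_{\alpha<\omega_1}$ in $X$ such that:

- (A) for each $x\in X$, $\langle w_\gamma,x\rangle=0$ for all sufficiently large $\gamma$;
- (B) for each $\gamma$, $\langle w_\gamma,x_\alpha\rangle\ge0$ for all $\alpha$, and $\langle w_\gamma,x_\alpha\rangle\ge1$ for all sufficiently large $\alpha$.

Given such families, put

$$
P:=\{x\in X:\langle w_\gamma,x\rangle\ge0\ \ \forall\gamma<\omega_1\}.
$$

Every $w_\gamma$ is nonzero by (B), and every point of $X$ lies in the kernel of some $w_\gamma$ by (A). Hence $\operatorname{int}P=\emptyset$.

Let $Z\subset X$ be bounded and countable. By (A), there is $\gamma_0$ such that $w_\gamma$ vanishes on $Z$ for all $\gamma\ge\gamma_0$. By (B), there is $\alpha$ such that $\langle w_\gamma,x_\alpha\rangle\ge1$ for all $\gamma<\gamma_0$. If $\lambda>0$ is an upper bound for the numbers $|\langle w_\gamma,z\rangle|$, $\gamma<\omega_1$, $z\in Z$, then $Z+\lambda x_\alpha\subset P$.

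It remains to construct the two families.

*Case 1: $X$ contains an isomorphic copy of $\ell_1(\omega_1)$.*

Let $(x_\alpha)$ be the unit vector basis of this copy. Let $\mu$ be the usual product probability measure on $\{-1,1\}^{\omega_1}$, with coordinate functions $\varepsilon_\alpha$. Since $L_\infty(\mu)$ is an injective Banach space (see [1]), the assignment $x_\alpha\mapsto\varepsilon_\alpha$ extends to a bounded linear operator $\Lambda:X\to L_\infty(\mu)$.

Let $Z_\gamma\subset L_\infty(\mu)$ be the subspace of classes having a representative which depends only on the coordinates below $\gamma$. Every element of $L_\infty(\mu)$ has a representative depending on countably many coordinates, so it belongs to $Z_\gamma$ for all large $\gamma$. For $h\in Z_\gamma$ and finitely supported scalars $(c_\alpha)_{\alpha\ge\gamma}$, independence gives

$$
\Big\|h+\sum_{\alpha\ge\gamma}c_\alpha\varepsilon_\alpha\Big\|_\infty=\|h\|_\infty+\sum_{\alpha\ge\gamma}|c_\alpha|.
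$$

By the Hahn–Banach theorem, there is a norm-one functional $\xi_\gamma$ on $L_\infty(\mu)$ which vanishes on $Z_\gamma$ and equals $1$ at each $\varepsilon_\alpha$ with $\alpha\ge\gamma$. The functionals $w_\gamma:=\xi_\gamma\circ\Lambda$ satisfy (A) and (B).

*Case 2: $X$ contains no isomorphic copy of $\ell_1(\omega_1)$.*

By Theorem 2.2, after a translation and a rescaling, there is $E\subset B^*$ such that $0\in\operatorname{cl}E$ but $0\notin\operatorname{cl}\operatorname{conv}E_0$ for every countable $E_0\subset E$. Let $E'$ be the union of the closures of the countable subsets of $E$. It has two properties.

First, for every countable $Z\subset X$, some $v\in E'$ vanishes on $Z$. Indeed, take a cluster point of a sequence in $E$ which tends to $0$ pointwise on $Z$.

Second, for every countable $E_1\subset E'$, there is $x\in X$ with $\langle v,x\rangle\ge1$ for all $v\in E_1$. Indeed, $E_1\subset\operatorname{cl}\operatorname{conv}E_0$ for some countable $E_0\subset E$, and this closed convex set can be strictly separated from $0$.

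At stage $\beta$, use the first property to choose $v_\beta\in E'$ and then the second to choose $x_\beta\in X$, in such a way that

$$
\langle v_\beta,x_\alpha\rangle=0\ \text{ if }\alpha<\beta,\qquad\langle v_\beta,x_\alpha\rangle\ge1\ \text{ if }\alpha\ge\beta.\tag{5.2}
$$

Put $Y_\gamma:=\operatorname{cl}\{v_\beta:\beta\ge\gamma\}$ and $Y:=\bigcap_\gamma Y_\gamma$. Then $Y$ is a nonempty closed subset of $B^*$. By Theorem 2.3(a), part (b) of that theorem applies to $Y$. Let $y$ and $V_n$ be as given there.

For each $n$, choose a closed neighborhood $W_n$ in $B^*$ of some point of $V_n$, small enough that $W_n\cap Y\subset V_n$. That point belongs to every $Y_\gamma$. So for each $\gamma$ there is $\beta(\gamma,n)\ge\gamma$ with $v_{\beta(\gamma,n)}\in W_n$.

For an open neighborhood $O$ of $y$, let $N(O):=\{n:V_n\subset O\}$. These sets are nonempty and closed under finite intersections. Take an ultrafilter $\mathcal U$ on $\mathbb N$ containing all of them, and put

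$$
y_\gamma:=\lim_{n,\,\mathcal U}v_{\beta(\gamma,n)},\qquad w_\gamma:=y_\gamma-y\in2B^*.
$$

Since $y\in Y_{\alpha+1}$, (5.2) gives $\langle y,x_\alpha\rangle=0$ for every $\alpha$. It also gives $\langle y_\gamma,x_\alpha\rangle\ge0$ for every $\alpha$, and $\langle y_\gamma,x_\alpha\rangle\ge1$ for $\alpha\ge\sup_n\beta(\gamma,n)$. This proves (B).

To prove (A), fix an open neighborhood $O$ of $y$. For $n\in N(O)$, the compact sets $W_n\cap Y_\gamma$ decrease to $W_n\cap Y\subset O$, so they are eventually contained in $O$. As $N(O)$ is countable, there is $\gamma(O)<\omega_1$ such that

$$
W_n\cap Y_\gamma\subset O\qquad\forall n\in N(O),\ \forall\gamma\ge\gamma(O).
$$

Since $N(O)\in\mathcal U$, it follows that $y_\gamma\in\operatorname{cl}O$ for $\gamma\ge\gamma(O)$. Given $x\in X$, apply this to $O_m:=\{v:|\langle v-y,x\rangle|<1/m\}$, $m\in\mathbb N$. We get $\langle w_\gamma,x\rangle=0$ for all $\gamma\ge\sup_m\gamma(O_m)$. ∎

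## 6. Lower semicontinuity.

The dual condition in our main theorem involves the set

$$
\Omega:=\bigcup_{t\in(T_0\setminus M)\cup S}\operatorname{epi}f_t^*\ \ \cup\ \bigcup_{t\in M\setminus S}\Big\{\frac{(v,\alpha)}{1+\|v\|}:(v,\alpha)\in\operatorname{epi}f_t^*\Big\}.
$$

Since $\operatorname{epi}f_0^*=\operatorname{epi}\delta_C^*+(0,1)$, for $M=\emptyset$ this is the set in [9, Theorem 5.1(viii)].

**Theorem 6.1.** *Let $X$ be a Banach space, $M\subset T_0$, and $\Theta\subset\Theta_5$ an admissible parameter space. Consider the following statements about $\sigma\in\operatorname{dom}\mathcal F$:*

(i) *$\mathcal F$ is lsc at $\sigma$;*

(ii) *$\sigma\in\operatorname{int}\operatorname{dom}\mathcal F$;*

(iii) *$\sigma$ is Tuy regular;*

(iv) *whenever $\sigma_n\to\sigma$ in $\Theta$, the sets $\mathcal F(\sigma_n)$ converge to $F$ in the Kuratowski–Painlevé sense;*

(v) *(Robinson regularity) there is $\kappa>0$ such that, for all $\sigma_1\in\Theta$ near $\sigma$,*

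$$
\operatorname{dist}(x,\mathcal F(\sigma_1))\le\kappa(1+\|x\|)\operatorname{res}(\sigma_1,x)\qquad\forall x\in X;
$$

(vi) *for each $k\in\mathbb N$ there are $\kappa_k>0$ and a neighborhood $V_k$ of $\sigma$ in $\Theta$ such that*

$$
\operatorname{dist}(x,\mathcal F(\sigma_2))\le\kappa_k\,\mathbf d(\sigma_1,\sigma_2)\qquad\forall\sigma_1,\sigma_2\in V_k,\ \forall x\in\mathcal F(\sigma_1)\cap kB;
$$

(vii) *(Q) holds and $\sigma$ has a solid Slater point;*

(viii) *(Q) holds and $F=\operatorname{cl}F_{\rm sol}$;*

(ix) *(Q) holds and $0\notin\operatorname{cl}\operatorname{conv}\Omega$.*

*Then:*

(a) *Statements (i)–(vi) are equivalent. Statements (vii)–(ix) are equivalent, and they imply (i)–(vi).*

(b) *If $X$ has property (C), or if $M$ is finite, all nine statements are equivalent.*

(c) *If $X$ does not have property (C) and $M$ is infinite, there is a consistent system, with $C=X$ and each $f_t$ real-valued, convex and Lipschitz, which satisfies (i)–(vi) for $\Theta=\Theta_5$ and none of (vii)–(ix).*

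*Proof.* For (a), we prove the cycle (i) ⇒ (ii) ⇒ (iii) ⇒ (v) ⇒ (vi) ⇒ (iv) ⇒ (i), the equivalences (viii) ⇔ (vii) ⇔ (ix), and (vii) ⇒ (iii). For (b), we prove (iii) ⇒ (vii).

(i) ⇒ (ii) Apply the definition of lower semicontinuity to the open set $X$.

(ii) ⇒ (iii) By admissibility and Lemma 3.1(b), there is $r\in\,]0,1]$ such that $\sigma(u,r)$ is consistent whenever $\|u\|\le r$. A solution $x$ of $\sigma(u,r)$ solves (2.1), because $f_0(x+u_0)=-1\le-r$.

(iii) ⇒ (v) By Lemmas 4.1 and 4.2, there are $r$ and $R$ such that all systems near $\sigma$ are $(r/2,R)$-regular. Apply Lemma 4.3 to them.

(v) ⇒ (vi) Take for $V_k$ a neighborhood of $\sigma$ of diameter less than $2^{-k}$ on which (v) holds. Let $\sigma_1,\sigma_2\in V_k$ and $x\in\mathcal F(\sigma_1)\cap kB$. Lemma 3.1(c), with $\alpha=0$, gives $\operatorname{res}(\sigma_2,x)\le2^k\mathbf d(\sigma_1,\sigma_2)$. So we may take $\kappa_k=2^k(1+k)\kappa$.

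(vi) ⇒ (iv) If $x\in F$, then (vi) gives $\operatorname{dist}(x,\mathcal F(\sigma_n))\to0$. If $x_j\in\mathcal F(\sigma_{n_j})$ and $x_j\to x$ along a subsequence, then $(x_j)$ is bounded and (vi) gives $\operatorname{dist}(x_j,F)\to0$. Since $F$ is closed, $x\in F$.

(iv) ⇒ (i) If (i) fails, there are an open set meeting $F$ and a sequence $\sigma_n\to\sigma$ such that no $\mathcal F(\sigma_n)$ meets this open set. Then (iv) fails.

(vii) ⇔ (viii) Let $\bar x$ be a solid Slater point with constant $\rho$, and let $x\in F$. For $\lambda\in\,]0,1]$, convexity shows that $(1-\lambda)x+\lambda\bar x$ is a solid Slater point with constant $\lambda\rho$. Hence $F\subset\operatorname{cl}F_{\rm sol}\subset F$. The converse holds because $F\neq\emptyset$.

(vii) ⇔ (ix) Every $f_t$ is proper, since $\sigma$ is consistent. By the Fenchel–Moreau theorem, for $\rho\ge0$,

$$
\sup_{x+\rho B}f_t=\sup\{\langle v,x\rangle+\rho\|v\|-\alpha:(v,\alpha)\in\operatorname{epi}f_t^*\}.
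$$

Thus $\bar x$ is a solid Slater point with constant $\rho$ if and only if

$$
\langle v,\bar x\rangle-\alpha\le-\rho\qquad\forall(v,\alpha)\in\Omega.\tag{6.1}
$$

Clearly (6.1) implies $0\notin\operatorname{cl}\operatorname{conv}\Omega$.

Conversely, if $0\notin\operatorname{cl}\operatorname{conv}\Omega$, separation gives $y\in X$, $\lambda\in\mathbb R$ and $\epsilon>0$ such that $\langle v,y\rangle-\lambda\alpha\le-\epsilon$ on $\Omega$. The set $\Omega$ is nonempty and stable under increasing the last coordinate, so $\lambda\ge0$. Any $x\in F$ satisfies $\langle v,x\rangle-\alpha\le0$ on $\Omega$. Adding the two inequalities gives (6.1) with $\bar x=(x+y)/(1+\lambda)$ and $\rho=\epsilon/(1+\lambda)$.

(vii) ⇒ (iii) Let $\bar x$ be a solid Slater point with constant $\rho$. Then $\rho\le1$, because $f_0(\bar x)=-1$. If $S=\emptyset$, then $\bar x$ solves (2.1) with $r=\rho$ whenever $\|u\|\le\rho$.

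Otherwise, define $G:X\times\mathbb R\rightrightarrows X^S$ by

$$
G(x,s):=\{(u_t)_{t\in S}:\ f_t(x+u_t)\le s\ \ \forall t\in S,\quad f_t(x)\le s\ \ \forall t\in T_0\setminus M\}.
$$

Its graph is closed and convex, and $0\in G(\bar x,-\rho)$. By (Q), $0$ is interior to its range. Theorem 2.1 gives $r\in\,]0,\rho/2]$ with the following property: for each $u\in U$ with $\|u\|\le r$, there is $(x,s)$ such that

$$
(u_t)_{t\in S}\in G(x,s),\qquad\|x-\bar x\|\le\rho/2,\qquad s\le-\rho/2.
$$

This $x$ satisfies the inequalities in (2.1) for $t\in S$ and for $t\notin M$. It satisfies the remaining ones because $x+u_t\in\bar x+\rho B$. This proves (a).

(iii) ⇒ (vii), under either assumption of (b). By Lemma 4.1, $\sigma$ is $(r,R)$-regular for some $r$ and $R$. Put

$$
A:=\{x\in RB:f_t(x)\le-r\ \ \forall t\in T_0\setminus M\},\qquad A_t:=\{f_t\le-r\},\quad t\in M.
$$

There are $x_0\in A$ and a finite set $N\subset M$ such that

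$$
f_t\le-r\ \text{ on }\ x_0+\tfrac r2B\qquad\forall t\in M\setminus N.\tag{6.2}
$$

This follows from Theorem 5.1 if $X$ has property (C). If $M$ is finite, take $N=M$ and any $x_0\in A$.

By (6.2), $S\subset N$, so $S$ is finite. Solving (2.1) for families $u$ supported in $S$ gives the rest of (Q).

We now modify $x_0$ to take care of the indices in $N$. For $t\in N$, choose $a_t\in\operatorname{dom}f_t$, with $a_t\in\operatorname{int}\operatorname{dom}f_t$ if $t\notin S$. For $t\in T_0\setminus N$, put $a_t:=x_0$. Each $f_t$ with $t\in N\setminus S$ is continuous at $a_t$. Since $N$ is finite, $x_0\in A$ and (6.2) holds, there are $c,\eta>0$ such that

$$
f_t(a_t)\le c\quad\forall t\in T_0,\qquad f_t\le c\ \text{ on }\ a_t+\eta B\quad\forall t\in M\setminus S.
$$

Choose $\lambda\in\,]0,1]$ so small that $\lambda c\le r/2$ and that the family $u_t:=\lambda(x_0-a_t)$, which is supported in $N$, has norm at most $r$. Let $z$ solve (2.1) for this $u$, and put $\bar x:=(z+\lambda x_0)/(1+\lambda)$. For all $t\in T_0$ and $h\in X$,

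$$
\bar x+\frac\lambda{1+\lambda}h=\frac1{1+\lambda}(z+u_t)+\frac\lambda{1+\lambda}(a_t+h).
$$

Therefore

$$
f_t\Big(\bar x+\frac\lambda{1+\lambda}h\Big)\le\frac{-r+\lambda f_t(a_t+h)}{1+\lambda}.
$$

The right-hand side is at most $-r/4$ if $h=0$, and also if $t\in M\setminus S$ and $\|h\|\le\eta$. Hence $\bar x$ is a solid Slater point with constant $\min\{r/4,\lambda\eta/2\}$. This proves (b).

Finally, we prove (c). Let $P$ be the cone of Theorem 5.2, and choose distinct indices $t_1,t_2,\ldots\in M\cap T$. Put $C:=X$,

$$
f_{t_n}:=n\operatorname{dist}(\cdot,P)-1,\qquad n\in\mathbb N,
$$

and $f_t:=-1$ for all other $t$. Then $F=P$ and $S=\emptyset$.

For each $u\in U$ there is $x$ with $x+u_{t_n}\in P$ for all $n$. Hence the system is Tuy regular, with $r=1$. On the other hand, a solid Slater point would be an interior point of $P$, so none exists. The assertion now follows from (a). ∎

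For real-valued constraint functions, the characterization takes a simple form even when all the data are mobile.

**Corollary 6.2.** *In the setting of Theorem 6.1, let $T\ne\emptyset$ and $M=T_0$, and let the nominal functions $f_t$, $t\in T$, be real-valued. If $g$ is negative and continuous at some point of $C$, then (i)–(ix) hold. If $X$ has property (C), this condition is also necessary for $\mathcal F$ to be lsc at $\sigma$.*

*Proof.* Here $S\subset\{0\}$ and $D=X$, so (Q) holds. By Theorem 6.1, it suffices to show that the stated condition is equivalent to $F_{\rm sol}\ne\emptyset$.

A solid Slater point belongs to $C$, and $g$ is negative on a neighborhood of it. So $g$ is continuous there.

Conversely, suppose that $g\le-\rho<0$ on an open ball centered at a point of $C$. If $\operatorname{int}C=\emptyset$, the center is a solid Slater point. Otherwise the ball meets $\operatorname{int}C$, and any point of the intersection is a solid Slater point. ∎

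**Remark 6.3.** If $g$ itself is real-valued, it is continuous. In that case, in every Banach space, the strong Slater condition of [9] already gives (i)–(ix) for $M=T_0$, which is the coarsest of our topologies.

The next three examples show that (Q), the completeness of $X$, and the convexity of the perturbed systems are all needed.

**Example 6.4.** Let $X=C=\mathbb R$, $T=M=\{1,2\}$ and $f_1=f_2=\delta_{\{0\}}-1$. Both mobile constraints are thin, and $0$ is a solid Slater point. Condition (Q) fails, and any nonzero translation of $f_1$ destroys consistency.

**Example 6.5.** Let $Z$ be the space of finitely supported sequences with the $\ell_2$ norm, and let $X=Z\times Z$, which is not complete. Take $T=\{1\}$, $M=T_0$, $C=Z\times\{0\}$ and $f_1=\delta_\Delta-1$, where $\Delta$ is the diagonal. Since $C-\Delta=X$, statements (iii) and (vii) hold.

Let $\tau$ be the right shift on $Z$. For $\epsilon>0$, replace $C$ and $\Delta$ by the closed convex sets

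$$
C_\epsilon:=Z\times\{(\epsilon,0,0,\dots)\},\qquad\Delta_\epsilon:=\{(y,y-\epsilon\tau y):y\in Z\}.
$$

Both constraints change by at most $(k+1)\epsilon$ with respect to $e_k$. So the perturbed systems converge to the nominal one as $\epsilon\to0$. A common point of $C_\epsilon$ and $\Delta_\epsilon$ would require $y=(\epsilon,\epsilon^2,\dots)$, which is not in $Z$. Hence (ii) fails.

**Example 6.6.** Let $X=C=\mathbb R$, $T=M=\{1,2\}$ and $f_1=f_2=-1$, so that (vii) holds. The lsc functions $\delta_{\epsilon\mathbb Z}-1$ and $\delta_{\epsilon(\mathbb Z+1/2)}-1$ are within $e$-distance $\epsilon$ of $f_1$ and $f_2$, but they form an inconsistent system. Its marginal function is identically $+\infty$. So it even belongs to the class considered in [9] in which all local minima of the marginal function are global.

## 7. The number of thin constraints.

By Theorem 6.1, a Tuy regular system on a space with property (C) has finitely many thin constraints. In any other Banach space, when $M$ is infinite, it can have infinitely many: take $f_{t_n}=\delta_P-1$ in the proof of part (c). We now look for bounds on $|S|$.

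### 7.1. Thin constraints in $\mathbb R^n$.

Let $L_t$ be the orthogonal complement of $\operatorname{dom}f_t-\operatorname{dom}f_t$, and let $\operatorname{ri}$ denote relative interior. For a consistent system, a mobile constraint is thin exactly when $L_t\neq\{0\}$.

**Corollary 7.1.** *In the setting of Theorem 6.1, let $X=\mathbb R^n$ and $M=T_0$. Then $\mathcal F$ is lsc at $\sigma$ if and only if $\sigma$ has a solid Slater point, the sets $\operatorname{ri}\operatorname{dom}f_t$, $t\in S$, have a common point, and the sum of the subspaces $L_t$, $t\in S$, is direct. In that case $|S|\le n$.*

*Proof.* We show that the last two conditions together are equivalent to (Q). A direct sum forces $|S|\le n$, so we may assume that $S$ is finite. The case $S=\emptyset$ is trivial. Otherwise (Q) says that $0$ is interior to the convex set

$$
W:=\{(y_t-x)_{t\in S}:\ x\in\mathbb R^n,\ y_t\in\operatorname{dom}f_t\}.
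$$

This means that $0\in\operatorname{ri}W$ and $(W-W)^\perp=\{0\}$.

Relative interiors commute with finite products and linear images. Hence $0\in\operatorname{ri}W$ exactly when the sets $\operatorname{ri}\operatorname{dom}f_t$, $t\in S$, have a common point. Moreover,

$$
(W-W)^\perp=\Big\{(v_t)\in\prod_{t\in S}L_t:\ \sum_{t\in S}v_t=0\Big\},
$$

which is trivial exactly when the sum is direct. Now apply Theorem 6.1(b). ∎

### 7.2. Thin constraints in Banach spaces.

Recall that $X^*$ has *type* $p\in\,]1,2]$, with constant $\tau$, if

$$
\mathbb E\Big\|\sum_i\varepsilon_iv_i\Big\|\le\tau\Big(\sum_i\|v_i\|^p\Big)^{1/p}
$$

for all finite families $(v_i)$ in $X^*$, where the $\varepsilon_i$ are independent symmetric random signs.

We use two classical results, both in [1]. By Pisier's theorem, a Banach space which has no type $p>1$ contains, for every $m$, vectors $v_1,\dots,v_m$ of norm at most one with $\|\sum_ic_iv_i\|\ge\frac12\sum_i|c_i|$ for all scalars $c_i$. By Rosenthal's theorem, every bounded sequence in a Banach space without copies of $\ell_1$ has a weakly Cauchy subsequence.

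The upper bound below uses Maurey's sampling method [20]. The last construction in the proof is in the spirit of [18].

**Theorem 7.2.** *Let $M$ be infinite. The following statements are equivalent:*

(i) *for every $r$ and $R$, the number of thin constraints of the $(r,R)$-regular systems in $\Theta_5$ has a finite upper bound;*

(ii) *$X$ is reflexive and $X^*$ has some type $p>1$.*

*If (ii) holds with type constant $\tau$, then every $(r,R)$-regular system satisfies $|S|\le(2\tau R/r)^{p/(p-1)}$. In a Hilbert space it satisfies $|S|\le(R/r)^2$, and equality can occur.*

*Proof.* (ii) ⇒ (i) Let $\sigma$ be $(r,R)$-regular, and let $\epsilon>0$ and $t\in S$. The set $A_t:=\{f_t\le-r\}$ is nonempty, closed and convex, and has empty interior. Given $x\in RB$, separate $A_t$ from a point outside it at distance less than $\epsilon$ from $x$. This gives a continuous affine function $\varphi$, with linear part of norm one, such that $\varphi\le0$ on $A_t$ and $\varphi(x)>-\epsilon$.

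By weak compactness of $RB$, finitely many such functions have maximum greater than $-\epsilon$ on all of $RB$. Finite-dimensional separation, as in Step 1 of Theorem 5.1, then gives a convex combination $\psi_t$ of them with $\psi_t\ge-\epsilon$ on $RB$.

Let $S'\subset S$ have $m\ge1$ elements. Independently for each $t\in S'$, choose one of these functions at random, with the weights of the convex combination. Call it $\varphi_t$, and call its linear part $v_t$. Then $\mathbb E\varphi_t=\psi_t$.

For each outcome, reflexivity provides $u_t\in rB$ with $\langle v_t,u_t\rangle=r$ for $t\in S'$. Put $u_t=0$ otherwise. A solution $x\in RB$ of (2.1) satisfies $\varphi_t(x)\le-r$ for all $t\in S'$. Hence

$$
m(r-\epsilon)\le\sum_{t\in S'}(\psi_t-\varphi_t)(x)\le\sum_{t\in S'}(\psi_t-\varphi_t)(0)+R\Big\|\sum_{t\in S'}(v_t-\mathbb Ev_t)\Big\|.
$$

The first sum on the right has mean zero. By symmetrization, the norm has mean at most $2\tau m^{1/p}$. In a Hilbert space its mean is at most $\sqrt m$, by orthogonality. Taking expectations and letting $\epsilon\to0$ proves both bounds.

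In the rest of the proof, sets $A_1,\dots,A_m$ stand for the system with $m$ mobile constraints $\delta_{A_i}-1$, with $C=X$, and with all other functions equal to $-1$. In a Hilbert space, $m$ hyperplanes through $0$ with orthogonal normals form a $(1,\sqrt m)$-regular system. This gives equality in the second bound.

(i) ⇒ (ii) Suppose first that $X^*$ has no type $p>1$. Take $v_1,\dots,v_m$ from Pisier's theorem. By Helly's lemma, the equations $\langle v_i,x\rangle=c_i$, $i\le m$, have a solution in $3B$ whenever all $|c_i|\le1$. So the kernels of the $v_i$ form a $(1,3)$-regular system with $m$ thin constraints. As $m$ is arbitrary, (i) fails.

Suppose next that $X^*$ has some type $p>1$ and that $X$ is not reflexive. Then $X^*$ is not reflexive and contains no copy of $\ell_1$. By the Eberlein–Šmulian and Rosenthal theorems, it contains a weakly Cauchy sequence which is not weakly convergent. Subtract its weak\* limit, pass to a subsequence and rescale. We obtain a weak\* null sequence $(v_n)$ in $B^*$ and $\xi\in X^{**}$ with $\xi(v_n)>1$ for all $n$.

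We now alternate between applying Goldstine's theorem and discarding terms of $(v_n)$. After relabeling, this gives points $x_k\in\|\xi\|B$ such that

$$
\langle v_n,x_k\rangle\ge1\ \text{ for }n\le k,\qquad\langle v_n,x_k\rangle\ge-1/n\ \text{ for }n>k.
$$

The closed convex set $A:=\{x:\langle v_n,x\rangle\ge-2/n\ \ \forall n\}$ has empty interior, because $(v_n)$ is weak\* null and $\|v_n\|\ge1/\|\xi\|$.

Let $u_1,\dots,u_m\in B$ and $\eta_n:=\max_i|\langle v_n,u_i\rangle|$. Then $\eta_n\le1$ and $\eta_n\to0$. For each $j\ge0$ choose $k_j$ such that $\eta_n\le2^{-j-1}$ for all $n>k_j$, and put

$$
x:=\sum_{j\ge0}2^{-j}x_{k_j}\in2\|\xi\|B.
$$

We have $\langle v_n,x\rangle\ge-2/n$ for all $n$. If $2^{-j-1}<\eta_n\le2^{-j}$, then $n\le k_j$, so that

$$
\langle v_n,x\rangle\ge2^{-j}-2/n\ge\eta_n-2/n.
$$

Therefore $x+u_i\in A$ for every $i$. Thus any finite number of copies of $A$ form a $(1,2\|\xi\|)$-regular system, and (i) fails again. ∎
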